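\documentclass[final]{siamart190516}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\yy}{\mathsf{y}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\rr}{\mathsf{r}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\curl}{curl}

\title{No uniformly stable local test norm makes high-order DPG optimal control of planar Stokes flow quasi-optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Local test norms in DPG optimal control}{}

\begin{document}
\maketitle

\begin{abstract}
The error estimates of F\"uhrer and Fuica for DPG discretizations of optimal control problems involve a Lagrange multiplier that depends on the test inner product. We show that, for their ultraweak Stokes formulation on any polygon and for large polynomial degree $k$, no uniformly stable local inner product removes this term. We admit arbitrary element contributions that are uniformly equivalent to the natural ones, together with a global correction of rank at most $m$ that preserves the equivalence. There is an integer $s$, depending only on the polygon and on $m$, with the following property. On quasi-uniform meshes, and for a generic smooth gradient as desired state, the error of the adjoint state is not $\mathcal O(h^s)$ and, if $k\ge s$, the error of the control is not $\mathcal O(h^{2s+1})$. The control bounds enclose zero, the optimal control and state vanish, and the adjoint state is smooth. The exponent $s$ is obtained by compactness and is not explicit.
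\end{abstract}

\begin{keywords}
optimal control, discontinuous Petrov--Galerkin method, test norms, Stokes equations, lower bounds, corner singularities.
\end{keywords}

\begin{AMS}
49M25, 65N15, 65N30, 76D07.
\end{AMS}

\section{Introduction}\label{sec:intro}

When an optimal control problem is first discretized and then optimized, the scheme for the state equation dictates the scheme for the adjoint equation. The accuracy of the computed control depends on both. For conforming Galerkin methods with variational discretization of the control, the error is bounded by the best approximation errors of the state and the adjoint state \cite{GKVW}.

F\"uhrer and Fuica \cite{FF} developed a corresponding theory for the discontinuous Petrov--Galerkin (DPG) method and applied it to the Poisson and Stokes equations. Their a priori estimates \cite[Section 4.2]{FF} contain the additional term
\begin{equation}\label{eq:term}
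\inf_{w_h\in Y_h}\|\bar\lambda-w_h\|_Y .
\end{equation}
Here $\bar\lambda$ is the trial function whose optimal test function is the adjoint state. This multiplier is known from the DPG* method. Demkowicz, Gopalakrishnan, and Keith \cite{DGK} and Keith \cite{Keith} observed that it can be singular when the solution is smooth. For the Poisson equation and particular norms, they proved upper bounds of reduced order and confirmed the reduction numerically. These are the works closest to ours.

The multiplier depends on the inner product of the test space \cite{Fuhrer}, and designing that inner product is a standard way of improving a DPG method \cite{DH}. With the optimal test norm of \cite{Zitelli}, the term \eqref{eq:term} is harmless; see Remark~\ref{rem:optimal}. That norm is not local, so its optimal test functions cannot be computed element by element. This raises the question whether some local inner product has the same effect.

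For the Stokes problem of \cite[Section 5.2]{FF} on a polygon, and for large degrees, the answer is negative. We allow any inner product on each element, as long as it is uniformly equivalent to the natural one. It may be tailored to the domain, the mesh, and the degree $k$, and it need not be given by an integral. We also allow a global correction of rank $m$ that preserves the equivalence, and any elementwise enrichment of the test space. Theorem~\ref{thm:main} shows that on quasi-uniform meshes the convergence order for smooth solutions is at most $s$ for the adjoint state and, if $k\ge s$, at most $2s+1$ for the control. The integer $s$ depends only on the polygon and on $m$. In particular, it does not depend on the equivalence constant. We know of no earlier lower bound that covers all such test norms.

The obstruction is conservation of mass. A constant pressure has positive test norm. For a local norm, this forces the multipliers of certain localized adjoint pressures to have sources and sinks, between which they solve the homogeneous Stokes equations. We prove that a flow driven by a given number of small sources has a corner singularity of bounded order, wherever the sources are. A local energy estimate then transfers the resulting error to the control.

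Several ideas come from elsewhere. Gradients as desired states are familiar from pressure-robust optimal control \cite{MW}. The absence of zeros of infinite order at a corner is due to Kozlov, Kondrat'ev, and Maz'ya \cite{KKM}; see also \cite{OP}. Our local estimate adapts the technique of Nitsche and Schatz \cite{NS}, and its use for a lower bound is modeled on Wahlbin's analysis of pollution \cite{Wahlbin}. The treatment of mesh-dependent inner products follows the proof that $H$-limits are local \cite{MT}.

We make no claim about graded meshes, three dimensions, or norms whose equivalence constants degenerate as $h\to0$. We also do not determine $s$, so the result does not tell from which degree on the loss occurs.

Section~\ref{sec:prel} describes the spaces and the admissible inner products. The control problem and the main result are stated in section~\ref{sec:ocp}. Section~\ref{sec:flows} concerns Stokes flows and fixes $s$. The discrete adjoint equation is studied in section~\ref{sec:adjoint}, and the proof is completed in section~\ref{sec:proof}.

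\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Throughout, $\Omega\subset\R^2$ is a bounded, connected Lipschitz polygon. The angles at its vertices lie in $(0,2\pi)\setminus\{\pi\}$. We write $(\cdot,\cdot)_A$ and $\|\cdot\|_A$ for the inner product and norm of $L^2(A\cap\Omega)$, and omit $A$ if $A=\Omega$. The open disc with center $x$ and radius $\rho$ is $D(x,\rho)$, and $jD(x,\rho):=D(x,j\rho)$. The symmetric gradient is $\epsilon(\cdot)$, and $\dev\bs:=\bs-\frac12\Tr(\bs)\I$.

A mesh $\T$ is a conforming triangulation of $\Omega$ into open triangles $T$. Each has diameter at most $h$ and contains a disc of radius $\vartheta h$, with $\vartheta>0$ fixed. We denote by $\pi_k$ the $L^2$-projection onto the piecewise polynomials $\PP^k(\T)$, by $I_{k+1}$ the Lagrange interpolant of degree $k+1$, and by $R_k$ the row-wise Raviart--Thomas interpolant of order $k$.

\subsection{The ultraweak formulation}

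As in \cite[Section 5.2]{FF}, let
\begin{align*}
Y&:=L^2(\Omega)^2\times L^2_{\rm sym}(\Omega)^{2\times2}\times H_0^{1/2}(\partial\T)^2\times H^{-1/2}(\partial\T)^2\times\R,\\
V&:=\prod_{T\in\T}V(T)\times\R,\qquad V(T):=H^1(T)^2\times H_{\rm sym}(\dv,T),
\end{align*}
with their natural norms. The two trace spaces consist of the skeleton traces of functions $e\in H_0^1(\Omega)^2$ and the normal traces of matrix fields $\bt\in H(\dv,\Omega)^2$. They carry the minimal extension norms. We write $w=[w_o,\bs,e,\bt,\delta]$ for the element of $Y$ whose traces are represented by $e$ and $\bt$, and we call $w_o,\bs$ its \emph{fields}. For $v=(v_o,\mathbf v,\beta)\in V$, the bilinear form is
\[
b(w,v):=\sum_{T\in\T}b_T(w,v)+\beta(\Tr\bs,1),
\]
where
\begin{align}
b_T(w,v):={}&(\dev\bs+\delta\I,\mathbf v)_T+(w_o,\dv\mathbf v)_T+(\bs,\epsilon(v_o))_T\label{eq:b1}\\
&-\langle e,\mathbf v\mathbf n\rangle_{\partial T}-\langle\bt\mathbf n,v_o\rangle_{\partial T}\nonumber\\
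={}&(\dev\bs-\epsilon(e)+\delta\I,\mathbf v)_T+(w_o-e,\dv\mathbf v)_T\label{eq:b2}\\
&+(\bs-\bt,\nabla v_o)_T-(\dv\bt,v_o)_T .\nonumber
\end{align}
The induced operator $B:Y\to V'$ is an isomorphism, and $B$, $B^{-1}$ are bounded independently of the mesh; see \cite[Theorem 3.7]{CDG14} and \cite{CDG16}. For a set $A\subset\R^2$ we put
\[
\|v\|_{V,A}^2:=\sum_{T\cap A\ne\emptyset}\|v\|_{V(T)}^2 .
\]
Pure pressures play a central role. For $q\in H^1(\Omega)$, integration by parts gives
\begin{equation}\label{eq:z}
b(w,\zz(q))=(w_o,\nabla q)+2\delta(q,1),\qquad\text{where }\ \zz(q):=(0,q\I,0)\in V.
\end{equation}

\subsection{Approximation spaces and test inner products}

Let $k\in\mathbb N_0$. The space $Y_h$ consists of all $[w_o,\bs,e,\bt,\delta]\in Y$ with piecewise polynomial fields of degree $k$, with $e$ piecewise of degree $k+1$, and with the rows of $\bt$ in the Raviart--Thomas space of order $k$. The test space is $V_h=\prod_TV_h(T)\times\R$, where $V_h(T)$ is any closed subspace with
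\begin{equation}\label{eq:Vh}
\PP^{k+3}(T)^2\times\PP^{k+2}_{\rm sym}(T)^{2\times2}\subseteq V_h(T)\subseteq V(T).
\end{equation}
This covers the spaces of \cite{FF} and the ideal method $V_h=V$. By \cite[Section 3.1]{FH} and \cite[Lemma 4.1]{GQ} there are operators $\Pi_T:V(T)\to V_h(T)$, bounded in terms of $k$, $\vartheta$, and $\Omega$, such that
\begin{equation}\label{eq:fortin}
b_T(w_h,v-\Pi_Tv)=0\qquad\forall w_h\in Y_h,\ v\in V(T).
\end{equation}
Hence $b$ satisfies a uniform inf-sup condition on $Y_h\times V_h$.

\begin{definition}[admissible sequence]\label{def:adm}
Consider a sequence of meshes with $h\to0$, each with a test space as in \eqref{eq:Vh} and an inner product $a$ on $V$. The sequence is \emph{admissible of degree $k$ and rank $m$} if there is $\kappa\ge1$ such that every member has the following properties.
\begin{enumerate}
\item $\kappa^{-1}\|v\|_V^2\le a(v,v)\le\kappa\|v\|_V^2$ for all $v\in V$.
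\item There are inner products $a_T$ on $V(T)$ with
\[
\kappa^{-1}\|v\|_{V(T)}^2\le a_T(v,v)\le\kappa\|v\|_{V(T)}^2\qquad\forall v\in V(T),
\]
such that $a_0(v,v'):=\sum_Ta_T(v,v')+\beta\beta'$ satisfies $a(v,\cdot)=a_0(v,\cdot)$ for all $v$ in a subspace $V^0\subseteq V$ of codimension at most $m$.
\end{enumerate}
\end{definition}

The first condition is what we mean by uniform stability. It holds if and only if $b$ has mesh-independent continuity and inf-sup constants with respect to $\|\cdot\|_Y$ and $a$. The second says that $a$ is local up to rank $m$.

From now on, $h\to0$ refers to an admissible sequence. Constants hidden in $\lesssim$ are uniform along the sequence. They may depend on $\Omega,k,\vartheta,\kappa$, on the parameters of the control problem, and on fixed sets and cutoff functions.

\section{The optimal control problem}\label{sec:ocp}

\subsection{Problem formulation}

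Let $\alpha>0$ and
\[
U_{ad}:=\{\uu\in L^2(\Omega)^2:\ \texttt a_i\le\uu_i\le\texttt b_i\ \text{a.e.},\ i=1,2\},\qquad \texttt a_i<0<\texttt b_i .
\]
The problem is to minimize $J(\yy,\uu):=\frac12\|\yy_o-\yy_d\|^2+\frac\alpha2\|\uu\|^2$ over $Y\times U_{ad}$, subject to $b(\yy,v)=(\uu,v_o)$ for all $v\in V$. We take
\[
\yy_d=-\nabla q,\qquad q\in C^\infty(\overline\Omega).
\]
Every velocity $\yy_o$ that solves the state equation is orthogonal to $\nabla q$. Together with \eqref{eq:z}, this shows that the optimal control, state, and adjoint state are
\begin{equation}\label{eq:exact}
\bar\uu=0,\qquad\bar\yy=0,\qquad\bar\pp=\bar\pp(q):=\zz\big(q-|\Omega|^{-1}(q,1)\big).
\end{equation}

\subsection{Discrete optimal control problem}

Let $U_h=\PP^k(\T)^2$ or, for the variational discretization, $U_h=L^2(\Omega)^2$. The method of \cite{FF} minimizes $J$ over $Y_h\times(U_h\cap U_{ad})$, subject to the existence of $\varepsilon_h\in V_h$ with
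\[
a(\varepsilon_h,v_h)+b(\yy_h,v_h)=(\uu_h,v_{o,h}),\qquad b(w_h,\varepsilon_h)=0\qquad\forall(v_h,w_h)\in V_h\times Y_h .
\]
By \cite[Section 4.1]{FF}, whose arguments apply to any closed $V_h$, there is a unique solution $(\bar\yy_h,\bar\uu_h)$. With the pair $(\bar\lambda_h,\bar\pp_h)\in Y_h\times V_h$ defined by
\begin{equation}\label{eq:adj}
a(\bar\pp_h,v_h)=b(\bar\lambda_h,v_h),\qquad b(w_h,\bar\pp_h)=(\bar\yy_{o,h}+\nabla q,w_{o,h})
\end{equation}
for all $(v_h,w_h)\in V_h\times Y_h$, it satisfies
\begin{equation}\label{eq:vi}
(\bar\pp_{o,h}+\alpha\bar\uu_h,\uu_h-\bar\uu_h)\ge0\qquad\forall\uu_h\in U_h\cap U_{ad}.
\end{equation}

Let $\tilde\pp_h(q)$ be the solution of \eqref{eq:adj} with $\bar\yy_{o,h}$ replaced by zero. It depends linearly on $q$, and it bounds the errors from below.

\begin{lemma}[reduction to the adjoint equation]\label{lem:red}
For $q$ in a bounded subset of $H^1(\Omega)$,
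\[
\|\bar\pp(q)-\tilde\pp_h(q)\|_V\lesssim\|\bar\pp-\bar\pp_h\|_V,\qquad h\|\pi_k\tilde\pp_{o,h}(q)\|\lesssim\|\bar\uu-\bar\uu_h\| .
\]
\end{lemma}
\begin{proof}
Discrete stability gives $\|\bar\pp_h-\tilde\pp_h\|_V\lesssim\|\bar\yy_h\|_Y\lesssim\|\bar\uu_h\|$. The choice $\uu_h=0$ in \eqref{eq:vi} gives $\alpha\|\bar\uu_h\|\le\|\bar\pp_{o,h}\|\le\|\bar\pp-\bar\pp_h\|_V$. The first estimate follows.

Assume that $g:=\pi_k\tilde\pp_{o,h}\neq0$ and let $c:=\min_i\min\{-\texttt a_i,\texttt b_i\}$. Insert $\uu_h=-cg/\|g\|_{L^\infty}$ in \eqref{eq:vi}. All functions involved are bounded in $L^2$, so
\[
c\|g\|^2/\|g\|_{L^\infty}=-(\tilde\pp_{o,h},\uu_h)\lesssim\|\bar\uu_h\| .
\]
The inverse estimate $\|g\|_{L^\infty}\lesssim h^{-1}\|g\|$ yields the second claim.
\end{proof}

\subsection{Main result}

\begin{theorem}[order barrier for all local test norms]\label{thm:main}
For every $m\in\mathbb N_0$ there is $s\in\mathbb N$, depending only on $\Omega$ and $m$, with the following property. For every $k\in\mathbb N_0$ and every admissible sequence of degree $k$ and rank $m$, there is a dense $G_\delta$ set of functions $q\in C^\infty(\overline\Omega)$ for which
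\begin{align}
\limsup_{h\to0}\,h^{-s}\|\bar\pp-\bar\pp_h\|_V&=\infty,\label{eq:mainp}\\
\limsup_{h\to0}\,h^{-2s-1}\|\bar\uu-\bar\uu_h\|&=\infty\qquad\text{if }k\ge s.\label{eq:mainu}
\end{align}
Moreover, let $n\in\mathbb N$ and replace the errors by their suprema over all $q\in C^\infty(\overline\Omega)$ with $\|q\|_{C^n}\le1$. Then \eqref{eq:mainp} and \eqref{eq:mainu} hold with $\lim$ in place of $\limsup$.
\end{theorem}

By Baire's theorem, one desired state serves for any countable family of admissible sequences of rank $m$, and thus for all degrees at once.

\begin{corollary}[failure of quasi-optimality]
Let $k\ge s$. For no admissible sequence of degree $k$ and rank $m$ is the error bounded by a constant times the sum of the best approximation errors of $\bar\uu$, $\bar\yy$, and $\bar\pp$. In particular, \eqref{eq:term} cannot be dropped from the estimates of \cite[Section 4.2]{FF}.
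\end{corollary}
\begin{proof}
For \eqref{eq:exact} this sum is $\mathcal O(h^{k+2})$. The term in \cite{FF} that accounts for the discretization of the control is nonpositive, because $\bar\uu=0\in U_h\cap U_{ad}$. Either estimate would therefore contradict \eqref{eq:mainp}.
\end{proof}

\begin{remark}[locality is needed]\label{rem:optimal}
The optimal test inner product $a(v,v')=(B^*v,B^*v')_{Y'}$ satisfies the first condition of Definition~\ref{def:adm}. Its multiplier, defined by $b(\bar\lambda,\cdot)=a(\bar\pp,\cdot)$, is the Riesz representative of $B^*\bar\pp$. For \eqref{eq:exact} this is $[\nabla q,0,0,0,0]$. The estimates of \cite{FF} then give errors of order $h^{k+1}$ for every $k$.
\end{remark}

\section{Stokes flows in a polygon}\label{sec:flows}

In this section we determine $s$. Let $O\subset\R^2$ be open. A \emph{flow in $O$} is a pair $(e,\bs)$ of square integrable functions on $O\cap\Omega$, with $\bs$ symmetric, such that
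\[
\dev\bs=\epsilon(e),\quad\dv\bs=0\quad\text{in }O\cap\Omega,\qquad\varphi e\in H_0^1(\Omega)^2\quad\forall\varphi\in C_c^\infty(O).
\]
Korn's inequality for $\varphi e$ shows that weak $L^2$-limits of flows are flows.

We recall some standard facts; see, e.g., \cite{Galdi,Grisvard}. Locally, $e=\curl\psi$ with $\psi$ biharmonic and $\psi=|\nabla\psi|=0$ on $\partial\Omega$. Thus $e$ is real analytic in $O\cap\Omega$. If $x\in\overline\Omega$, if $D(x,\rho)\subset O$, and if $\Omega$ coincides with a half-plane or the plane in this disc, then
\begin{equation}\label{eq:reg}
|\nabla^je(x)|\le C_j\,\rho^{-1-j}\|e\|_{D(x,\rho)},\qquad j\in\mathbb N_0 .
\end{equation}
On a connected Lipschitz domain $A\subset O\cap\Omega$, the inequalities of Ne\v cas and Korn give
\begin{equation}\label{eq:korn}
\min_{c\in\R}\|\bs-c\I\|_A\le C_A\|\epsilon(e)\|_A,\qquad\|e\|_{H^1(A)}\le C_A\|\epsilon(e)\|_A .
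\end{equation}
The second estimate requires that $\partial A$ contain a segment of $O\cap\partial\Omega$.

\subsection{Behavior at a vertex}\label{sec:vertex}

Place a vertex with angle $\omega$ at the origin, and use polar coordinates $(\varrho,\theta)$. Let $K$ be the infinite sector at this vertex, $O_\rho:=D(0,\rho)$, and $K_\rho:=K\cap O_\rho$. Let $R$ be such that $\Omega\cap O_R=K_R$. A number $t>0$ is \emph{noncritical} if it is not the real part of a root of
\begin{equation}\label{eq:char}
\sin^2(\gamma\omega)=\gamma^2\sin^2\omega .
\end{equation}
The critical numbers form a discrete set.

We use Kondrat'ev's expansion for the clamped bilaplacian \cite{Kondratev}, \cite[Chapter 7]{Grisvard}, stated for the velocity. Let $t$ be noncritical. Let $\mathcal E_t$ be the space of real Stokes velocities in $K$ that vanish on its sides and are finite sums of terms $\varrho^\gamma(\log\varrho)^j\Phi(\theta)$, with $\Phi$ smooth and $0<\operatorname{Re}\gamma<t$. This space is finite-dimensional and invariant under dilations, and all exponents $\gamma$ that occur solve \eqref{eq:char}. There is a bounded linear map $P_t$ from the flows in $O_R$ to $\mathcal E_t$ such that
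\begin{equation}\label{eq:exp}
\|e-P_te\|_{K_\rho}\le C\rho^{1+t}\big(\|e\|_{K_R}+\|\bs\|_{K_R}\big),\qquad\rho\le R/2 .
\end{equation}
By \eqref{eq:exp}, $P_te$ depends only on the values of $e$ near the vertex. Having finite rank, $P_t$ is weakly continuous.

The next lemma is a case of the main principle of \cite{KKM}. We include a short proof.

\begin{lemma}[finite order]\label{lem:zero}
If $P_te=0$ for all noncritical $t$, then $e=0$ in $K_R$.
\end{lemma}
\begin{proof}
By \eqref{eq:exp} and \eqref{eq:reg}, the stream function $\psi$ and its derivatives vanish to infinite order at the origin. Let $u:=\chi\psi$, with a radial $\chi\in C_c^\infty(O_R)$ that equals one near the origin. The Mellin transform $\hat u(\gamma,\theta):=\int_0^\infty\varrho^{-\gamma-2}u\,d\varrho$ is entire in $\gamma$. It solves
\[
\big(\partial_\theta^2+(\gamma-1)^2\big)\big(\partial_\theta^2+(\gamma+1)^2\big)\hat u=\int_0^\infty\varrho^{2-\gamma}\Delta^2u\,d\varrho
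\]
with clamped conditions at $\theta=0,\omega$. The right-hand side is of exponential type in $\gamma$, because $\Delta^2u$ is supported in an annulus. So are the solutions of the homogeneous equation with fixed initial values.

Variation of constants and Cramer's rule express $\hat u(\cdot,\theta)$ as a quotient of entire functions of exponential type. The denominator vanishes only at roots of \eqref{eq:char}. An entire quotient of such functions is itself of exponential type \cite{Levin}. By the Paley--Wiener theorem in the variable $\log\varrho$, the function $u(\cdot,\theta)$ vanishes near $\varrho=0$. Analyticity along rays gives $\psi=0$.
\end{proof}

\begin{lemma}[polynomial approximation]\label{lem:poly}
Let $(e_h,\bs_h)$ be flows in $O_R$ that converge weakly in $L^2(K_R)$ to $(e,\bs)$ as $h\to0$, and let $P_te\ne0$. Let $T\in\T$ have a vertex at the origin. Then, for every $k$,
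\[
h^{-1-t}\min_{g\in\PP^k(T)^2}\|e_h-g\|_T\to\infty .
\]
\end{lemma}
\begin{proof}
We first show that $\mathcal E_t$ contains no nonzero polynomial. Otherwise it contains a homogeneous one, of some degree $n$. It vanishes on two nonparallel lines, so $n\ge2$, and $n$ solves \eqref{eq:char}. But $|\sin n\omega|<n|\sin\omega|$ for $n\ge2$ and $\sin\omega\ne0$.

Fix a norm $|\cdot|$ on $\mathcal E_t$. By analyticity, the $L^2(D)$-distance to the polynomials of degree $k$ is a norm on $\mathcal E_t$ for each disc $D\subset K_1$ of radius $\vartheta$. By compactness of the set of centers, these norms are uniformly equivalent to $|\cdot|$. Choose $t'<t$ larger than the real parts of all exponents in $\mathcal E_t$. For $h\le1$ the map $u\mapsto u(\cdot/h)$ has norm $\mathcal O(h^{-t'})$ on $\mathcal E_t$, so $|u(h\,\cdot)|\gtrsim h^{t'}|u|$. The triangle $T\subset K_h$ contains a disc of radius $\vartheta h$. Scaling and \eqref{eq:exp} thus give
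\[
\min_{g\in\PP^k(T)^2}\|e_h-g\|_T\ge ch^{1+t'}|P_te_h|-Ch^{1+t}.
\]
Since $P_te_h\to P_te\ne0$, the claim follows.
\end{proof}

\subsection{Flows driven by small sources}

A flow can vanish to an arbitrarily high finite order at a vertex. The next result excludes this, at a suitable vertex, for flows driven by $N$ small sources. The bound is independent of the positions of the sources and of the constant $C_0$. This is the reason why $s$ does not depend on $k$ or $\kappa$.

\begin{proposition}[uniform bound for the order]\label{prop:sources}
For every $N\in\mathbb N$ there is $s\in\mathbb N$, depending only on $\Omega$ and $N$, with the following property. To every $x_*\in\overline\Omega$ that is not a vertex one can assign a vertex $x_0$ and an open disc $W\ni x_*$, with no vertex in $\overline W$, such that the following holds.

Let $D_1,\dots,D_N\subset W$ be discs for which $G_0:=\Omega\setminus\bigcup_i\overline{D_i}$ is a connected Lipschitz domain, and let $C_0\ge1$. Let $r>0$ be sufficiently small in terms of these data, and let $x_i\in\overline\Omega\cap\frac12D_i$. If $e$ and $\bs$ are square integrable on $\Omega$ and form a flow in $\R^2\setminus\bigcup_i\overline{D(x_i,r)}$, and if
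\begin{equation}\label{eq:size}
\|e\|\le C_0r^{-2},\qquad\|e\|_{G_0}\ge C_0^{-1},
\end{equation}
then $P_te\ne0$ at $x_0$ for some noncritical $t\le s-1$.
\end{proposition}
\begin{proof}
We proceed in four steps.

\emph{Step 1.} (finitely many geometries). Call a disc $W$ regular if $\overline{8W}$ contains no vertex and $8W\cap\Omega$ is either $8W$ or a half of it. Every point of $\overline\Omega$ other than a vertex is the center of arbitrarily small regular discs. Choose $\rho_0$ such that the discs of radius $\rho_0$ around the vertices are disjoint and meet $\Omega$ in sectors.

Cover the points of $\overline\Omega$ at distance at least $\rho_0/2$ from all vertices by finitely many regular discs. For these discs, let $O:=\R^2$ and let $x_0$ be any vertex. In addition, for each vertex $x_0$, let $O:=D(x_0,\rho_0)$ and cover the arc $\overline\Omega\cap\partial D(x_0,\rho_0/2)$ by finitely many regular discs with $\overline{8W}\subset O$.

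If $0<|x_*-x_0|<\rho_0/2$ for a vertex $x_0$, an expanding dilation about $x_0$ maps $x_*$ to this arc. The dilated polygon coincides with $\Omega$ in $O$, and the hypotheses keep their form, with another $C_0$. We denote the dilated polygon by $\Omega$ again. We may thus assume that $(W,O,x_0)$ belongs to a fixed finite list. The same is then true of the connected Lipschitz domains
\[
G:=(\Omega\cap O)\setminus\overline{2W},\qquad A:=(\Omega\cap3W)\setminus\overline{2W}.
\]
In the rest of the proof, $C$ depends only on $N$ and on this list. We take $r\le C_0^{-1}$, so that $\|e\|\le r^{-3}$, and we take $3r$ smaller than the radius of $W$.

\emph{Step 2.} (exterior estimate). Let $\varphi\ge0$ be smooth, zero near $\overline{2W}$, and one outside $3W$. For every $c\in\R$ we have $(\bs-c\I,\epsilon(\varphi e))=0$. With the best $c$, both parts of \eqref{eq:korn} give
\[
(\varphi\epsilon(e),\epsilon(e))=-(\bs-c\I,e\otimes\nabla\varphi)\le C\|\epsilon(e)\|_A\|e\|_A\le C\|\epsilon(e)\|_A\|\epsilon(e)\|_G .
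\]
Consequently,
\begin{equation}\label{eq:ext}
\|e\|_{H^1(G)}+\|\epsilon(e)\|_{\Omega\setminus2W}\le C\|\epsilon(e)\|_A .
\end{equation}

\emph{Step 3.} (interior estimate). Use the complex variable $\xi=\xi_1+\mathrm i\xi_2$, with Wirtinger derivatives $\partial$, $\bar\partial$. The function $S:=\partial^2\psi$ does not depend on the choice of the local stream function. It satisfies
\[
|\epsilon(e)|^2=8|S|^2,\qquad\bar\partial^2S=0 .
\]
If $8W\subset\Omega$, let $X:=\{x_1,\dots,x_N\}$. Otherwise, choose coordinates in which $8W\cap\Omega$ is an upper half-disc, and let $X$ consist of the $x_i$ and their mirror images. In this case Duffin's formula \cite{Duffin},
\[
\psi(\xi_1,-\xi_2):=(-\psi+2\xi_2\partial_{\xi_2}\psi-\xi_2^2\Delta\psi)(\xi_1,\xi_2),\qquad\xi_2>0,
\]
maps biharmonic functions to biharmonic functions and continues them across a clamped side. In both cases we obtain a single-valued solution $S$ of $\bar\partial^2S=0$ at all points of $8W$ whose distance from $X$ exceeds $r$.

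The values of $S$ involve derivatives of $e$ of order at most three. By \eqref{eq:reg},
\begin{alignat*}{2}
|S|+r|\nabla S|&\le Cr^{-4}\|e\|\le Cr^{-7}&\qquad&\text{in $6W$, at distance at least $2r$ from $X$},\\
|S|+|\nabla S|&\le C\|e\|_G&&\text{in }5W\setminus4W.
\end{alignat*}
Let $\eta\in C_c^\infty(5W)$ vanish within distance $2r$ of $X$ and equal one at the points of $4W$ whose distance from $X$ is at least $3r$. A product of standard cutoffs gives $|\nabla^j\eta|\le Cr^{-j}$ in $4W$ and $|\nabla^j\eta|\le C$ outside $4W$, for $j\le2$. Define the holomorphic polynomial
\[
Q(\xi):=\prod_{x\in X}(\xi-x)^{10}.
\]
Then $\bar\partial^2(\eta QS)=Q\,(2\,\bar\partial\eta\,\bar\partial S+S\,\bar\partial^2\eta)$. Within distance $3r$ of $X$, this is bounded by $Cr^{10}r^{-9}=Cr$. In $5W\setminus4W$ it is bounded by $C\|e\|_G$, and elsewhere it vanishes. The fundamental solution $\bar\xi/(\pi\xi)$ of $\bar\partial^2$ is bounded. Therefore
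\begin{equation}\label{eq:int}
\sup|\eta QS|\le C(\|e\|_G+r).
\end{equation}

\emph{Step 4.} (compactness). Since $X\subset W$, we have $\eta=1$ and $|Q|\ge C^{-1}$ on $A$. Hence \eqref{eq:ext} and \eqref{eq:int} give
\begin{equation}\label{eq:freq}
\|e\|_{H^1(G)}+\|\epsilon(e)\|_{\Omega\setminus2W}\le M(\|e\|_G+r),
\end{equation}
where $M$ depends only on $N$ and on the list from Step 1.

The distance from $G_0$ to $X$ is at least half the smallest radius of the $D_i$. For small $r$, estimate \eqref{eq:int} thus also bounds $\epsilon(e)$ on $G_0\cap3W$. With \eqref{eq:freq} and Korn's inequality on $G_0$ we obtain
\[
C_0^{-1}\le\|e\|_{G_0}\le C'(\|e\|_G+r).
\]
Here $C'$ may depend on $G_0$ and the $D_i$, but not on $r$, the $x_i$, or $e$. For small $r$ it follows that $\|e\|_G\ge r$. Now \eqref{eq:freq} shows that $e/\|e\|_G$ belongs to
\[
\mathcal F:=\{u\text{ velocity of a flow in }O\setminus\overline{2W}:\ \|u\|_G=1,\ \|u\|_{H^1(G)}\le2M\}.
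\]
By Rellich's theorem and \eqref{eq:korn}, $\mathcal F$ is weakly compact in $H^1(G)$. Each $u\in\mathcal F$ is analytic and nonzero in the connected set $G$. By Lemma~\ref{lem:zero}, $P_tu\ne0$ at $x_0$ for some $t$. The weakly open sets $\{u:P_tu\ne0\}$ therefore cover $\mathcal F$, and finitely many of them suffice. Choose $s$ such that $s-1$ bounds these values of $t$ for all entries of the list.
\end{proof}

\section{The discrete adjoint equation}\label{sec:adjoint}

In this section we work with the local inner product $a_0$. For $q\in H^1(\Omega)$, define $(\lambda_h,\pp_h)=(\lambda_h(q),\pp_h(q))\in Y_h\times V_h$ by
\begin{equation}\label{eq:aux}
a_0(\pp_h,v_h)=b(\lambda_h,v_h),\qquad b(w_h,\pp_h)=b(w_h,\zz(q))\qquad\forall(v_h,w_h)\in V_h\times Y_h .
\end{equation}
We denote the fields of $\lambda_h$ by $\zeta_h,\boldsymbol\mu_h$ and its real component by $\delta_h(q)$. The discrete inf-sup condition gives
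\begin{equation}\label{eq:stab}
\|\lambda_h(q)\|_Y+\|\pp_h(q)\|_V\lesssim\|q\|_{H^1(\Omega)}.
\end{equation}
By locality, $b_T(\lambda_h,v)=a_T(\pp_h,v)$ for $v\in V_h(T)$. With \eqref{eq:fortin} we obtain
\begin{equation}\label{eq:local}
b_T(\lambda_h,\pp_h)\ge\kappa^{-1}\|\pp_h\|_{V(T)}^2,\qquad|b_T(\lambda_h,v)|\lesssim\|\pp_h\|_{V(T)}\|v\|_{V(T)}\quad\forall v\in V(T).
\end{equation}
The error $\pp_h-\zz(q)$ belongs to
\[
\mathcal N_h:=\{\rr\in V:\ b(w_h,\rr)=0\ \ \forall w_h\in Y_h\}.
\]
Testing with $[0,\I,0,\I,0]$ and $[0,0,0,0,1]$ shows that every $\rr\in\mathcal N_h$ has the form $(\rr_o,\mathbf r,0)$ with $(\Tr\mathbf r,1)=0$. In particular, $\pp_h=(\pp_{o,h},\mathbf p_h,0)$.

\subsection{Localization}

Where $\pp_h$ is small, the multiplier is close to a flow.

\begin{lemma}[nearby flow]\label{lem:lift}
Let $O$ be open with $\Omega\not\subset\overline O$, and let $\delta_h(q)=0$. For small $h$ there is $\Lambda\in Y$ with $\|\lambda_h-\Lambda\|_Y\lesssim\|\pp_h\|_{V,O}$ whose fields $(e,\bs)$ are a flow in $O$. On the elements that meet $O$, the traces of $\Lambda$ can be represented by $e$ and $\bs$.
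\end{lemma}
\begin{proof}
Define $F\in V'$ by
\[
F(v):=\sum_{T\cap O\ne\emptyset}b_T(\lambda_h,v)+c\sum_{T\cap O=\emptyset}(\I,\mathbf v)_T,
\]
with $c\in\R$ such that $F(\zz(1))=0$. For small $h$, the total area of the elements in the second sum is bounded below. Hence \eqref{eq:local} gives $\|F\|_{V'}\lesssim\|\pp_h\|_{V,O}$. Put $\Lambda:=\lambda_h-B^{-1}F$. Its real component vanishes by \eqref{eq:z}, and $b_T(\Lambda,\cdot)=0$ on $V(T)$ whenever $T$ meets $O$.

On such an element, compactly supported test functions in \eqref{eq:b1} give $\epsilon(e)=\dev\bs$ and $\dv\bs=0$. By Korn's inequality, $e\in H^1(T)^2$. General test functions then show that the traces of $e$ and $\bs\mathbf n$ on $\partial T$ are those of $\Lambda$. We may thus replace any representatives of the traces by $e$ and $\bs$ on $T$, without leaving $H_0^1(\Omega)^2$ and $H(\dv,\Omega)^2$. This also shows that $(e,\bs)$ is a flow in $O$.
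\end{proof}

We next show that $\pp_h(q)$ is small away from the support of $q$. This needs two properties of $\mathcal N_h$.

\begin{lemma}[weak convergence]\label{lem:weak}
Let $\rr\in\mathcal N_h$ remain bounded in $V$ as $h\to0$. Then $\rr_o\to0$ and $\mathbf r\rightharpoonup0$ in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
Let $(e,\bs)$ solve the no-slip Stokes problem with $-\dv\bs=\pi_0\rr_o$ and $(\Tr\bs,1)=0$. On a polygon, $\|e\|_{H^{1+t}}+\|\bs\|_{H^t}\lesssim\|\pi_0\rr_o\|$ for some $t>1/2$; see \cite{Dauge}. Put $w:=[e,\bs,e,\bs,0]$ and $w_h:=[\pi_0e,\pi_0\bs,I_1e,R_0\bs,0]$. Since $\dv R_0\bs=\dv\bs$, formula \eqref{eq:b2} gives
\[
\|\pi_0\rr_o\|^2=b(w,\rr)=b(w-w_h,\rr)\lesssim h^{1/2}\|\pi_0\rr_o\|\|\rr\|_V .
\]
As $\|\rr_o-\pi_0\rr_o\|\lesssim h\|\rr\|_V$, we conclude that $\rr_o\to0$.

Now let $e$ and $\bs=\bs^\intercal$ be arbitrary smooth, compactly supported functions, and define $w,w_h$ as before. Then
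\[
(\dev\bs-\epsilon(e),\mathbf r)-(\dv\bs,\rr_o)=b(w-w_h,\rr)\to0 .
\]
Every weak accumulation point of $\mathbf r$ thus has zero deviatoric part and zero divergence, so it is a constant multiple of $\I$. It vanishes because $(\Tr\mathbf r,1)=0$.
\end{proof}

For a smooth function $\chi$, let $\chi_T$ be its value at the barycenter of $T$, and let $A_h$ be the union of the elements on which $\chi$ is not constant.

\begin{lemma}[cutoff]\label{lem:cut}
Let $\rr\in\mathcal N_h$ and $d=[d_o,\bs,e,\bt,0]\in Y_h$, where the representatives $e$ and $\bt$ need not be piecewise polynomials. Then
\begin{multline*}
\Big|\sum_T\chi_Tb_T(d,\rr)-(e\otimes\nabla\chi,\mathbf r)\Big|\\
\lesssim\big(\|e\|_{H^1(A_h)}+\|\bt\|_{H(\dv,A_h)}\big)\big(h\|\rr\|_{V,A_h}+\|\pi_k\rr_o\|\big).
\end{multline*}
\end{lemma}
\begin{proof}
On each $T$, let $e_h\in\PP^{k+1}(T)^2$ be the extension of $e|_{\partial T}$ with least Dirichlet energy. Scaling and Friedrichs' inequality give $\|\nabla e_h\|_T+h^{-1}\|e-e_h\|_T\lesssim\|\nabla e\|_T$. Let $\chi_F$ be the value of $\chi$ at the midpoint of an edge $F$. Let $w_h\in Y_h$ have the fields $\chi_Td_o$ and $\chi_T\bs$, the traces $I_{k+1}(\chi e_h)$ and $\chi_F\bt\mathbf n$, and real component zero. With $g_T:=I_{k+1}(\chi e_h)-\chi_Te_h$, formula \eqref{eq:b1} turns $b(w_h,\rr)=0$ into
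\[
\sum_T\chi_Tb_T(d,\rr)=\sum_{T\subset A_h}\Big((\nabla g_T,\mathbf r)_T+(g_T,\dv\mathbf r)_T+\langle(\chi_F-\chi_T)\bt\mathbf n,\rr_o\rangle_{\partial T}\Big).
\]
The derivatives of $e_h$ of order $k+2$ vanish. Hence
\[
\|(1-I_{k+1})(\chi e_h)\|_{H^1(T)}\lesssim h^{k+1}\|e_h\|_{H^{k+1}(T)}\lesssim h\|e_h\|_{H^1(T)},
\]
and so $\|g_T\|_T+\|\nabla g_T-e\otimes\nabla\chi\|_T\lesssim h\|e\|_{H^1(T)}$. This handles the two volume terms. For the boundary term we use $|\chi_F-\chi_T|\lesssim h$ and
\[
h^{1/2}\|\bt\mathbf n\|_{L^2(\partial T)}\lesssim\|\bt\|_{H(\dv,T)},\qquad h^{1/2}\|\rr_o\|_{L^2(\partial T)}\lesssim\|\pi_k\rr_o\|_T+h\|\nabla\rr_o\|_T .
\]
The first of these holds because $\bt\mathbf n$ is a polynomial on each edge.
\end{proof}

\begin{lemma}[localization]\label{lem:loc}
Let $q\in C^\infty(\overline\Omega)$, and let $O\subset\R^2$ have positive distance from the support of $q$. Then $\|\pp_h(q)\|_{V,O}\to0$.
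\end{lemma}
\begin{proof}
Take a smooth $\chi\ge0$ that vanishes near the support of $q$ and equals one near $\overline O$. Let $\rr:=\pp_h-\zz(q)$, and let $d$ be $\lambda_h$ with its real component replaced by zero. By \eqref{eq:stab}, the traces of $d$ have bounded representatives $e$, $\bt$. For small $h$ we have $\rr=\pp_h$ wherever $\chi_T\ne0$. Thus \eqref{eq:local} and Lemmas~\ref{lem:weak} and~\ref{lem:cut} give
\begin{align*}
\kappa^{-1}\|\pp_h\|_{V,O}^2&\le\sum_T\chi_T\big(b_T(d,\rr)+\delta_h(q)(\I,\mathbf r)_T\big)\\
&=(e\otimes\nabla\chi+\delta_h(q)\chi\I,\mathbf r)+o(1).
\end{align*}
The first argument of the last inner product is bounded in $H^1$, hence precompact in $L^2$. Since $\mathbf r\rightharpoonup0$, the right-hand side tends to zero.
\end{proof}

\subsection{A local energy estimate}

The control sees only the velocity component of the adjoint state. The following result shows that this component cannot be small unless the whole adjoint error near a vertex is small. We use the notation of section~\ref{sec:vertex}.

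\begin{proposition}[local energy estimate]\label{prop:energy}
Let $\Omega\cap O_{3R}=K_{3R}$, and fix $\phi\in C_c^\infty(K_R)$ with $(\phi,1)=1$. Let $q$ lie in a bounded subset of $H^1(\Omega)$ and vanish on $K_{3R}$. If $\delta_h(q)=0$ and $(\Tr\mathbf p_h(q),\phi)=0$, then, for small $h$,
\[
\|\pp_h(q)\|_{V,O_R}^2\lesssim\|\pi_k\pp_{o,h}(q)\|+h^{2k+1}.
\]
\end{proposition}
\begin{proof}
Fix $R\le\rho<\rho'\le2R$. Put $E:=\|\pp_h\|_{V,O_{\rho'}}\lesssim1$ and $Z:=\|\pi_k\pp_{o,h}\|$. The function $\rr:=\pp_h-\zz(q)\in\mathcal N_h$ equals $\pp_h$ on the elements that meet $O_{2R}$, and $\rr_o=\pp_{o,h}$ everywhere.

\emph{Step 1.} (the stress in a negative norm). We claim that
\begin{equation}\label{eq:neg}
|(\Phi,\mathbf r)|\lesssim\|\Phi\|_{H^1}(hE+Z)\qquad\forall\Phi\in H_0^1(K_{\rho'})^{2\times2}.
\end{equation}
We may assume that $\Phi$ is symmetric. Let $c:=(\Tr\Phi,1)$. The function $\Tr\Phi-c\phi\in H_0^1(K_{\rho'})$ has mean zero. By Bogovski\u\i's theorem \cite[Theorem III.3.3]{Galdi}, it equals $\dv g$ for some $g\in H_0^2(K_{\rho'})^2$ with $\|g\|_{H^2}\lesssim\|\Phi\|_{H^1}$. The field $\Psi:=\Phi-\frac c2\phi\I-\epsilon(g)$ is symmetric, trace-free, and in $H_0^1(K_{\rho'})$. Extend $g$ and $\Psi$ by zero and test $\rr$ with $[-\pi_0g,\pi_0\Psi,-I_1g,R_0\Psi,0]\in Y_h$. With elementwise derivatives of $\rr$, formula \eqref{eq:b2} gives
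\[
(\pi_0\Psi+\epsilon(I_1g),\mathbf r)=(\pi_0g-I_1g,\dv\mathbf r)+(R_0\Psi-\pi_0\Psi,\nabla\rr_o)+(\pi_0\dv\Psi,\rr_o).
\]
Only elements that meet $O_{\rho'}$ contribute. Since $(\Tr\mathbf r,\phi)=0$, we have $(\Phi,\mathbf r)=(\Psi+\epsilon(g),\mathbf r)$. First-order interpolation estimates now yield \eqref{eq:neg}.

\emph{Step 2.} (a smooth comparison function). Choose $\rho<\rho_1<\rho_2<\rho_3<\rho'$. Let $\chi\in C_c^\infty(O_{\rho_2})$ be nonnegative and equal to one on $O_{\rho_1}$. Let $\tilde\chi\in C_c^\infty(O_{\rho'})$ equal one on $O_{\rho_3}$. Lemma~\ref{lem:lift} provides $\Lambda$ with $\|\lambda_h-\Lambda\|_Y\lesssim E$, whose fields $(e,\bs)$ are a flow in $O_{\rho'}$ and are bounded in $L^2$. Let $\psi$ be its stream function, and define
\[
\tilde e:=\curl(\tilde\chi\psi),\qquad\tilde\bs:=\epsilon(\tilde e)+\tfrac12\tilde\chi\Tr(\bs)\I,\qquad f:=-\dv\tilde\bs .
\]
On $K_{\rho_3}$ we have $(\tilde e,\tilde\bs)=(e,\bs)$ and $f=0$. By \eqref{eq:reg} and $\nabla\Tr\bs=-\Delta e$, every derivative of $\tilde e$ and $\tilde\bs$ is bounded on $\Omega\setminus O_{R/2}$, uniformly in $h$. The same then holds for $f$ on $\Omega$. By \eqref{eq:b2}, $\tilde w:=[\tilde e,\tilde\bs,\tilde e,\tilde\bs,0]$ satisfies $b_T(\tilde w,v)=(f,v_o)_T$ on every element.

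Multiply the first four components of $\tilde w$ by a smooth function that vanishes on $O_{R/2}$ and equals one outside $O_R$. Then apply $\pi_k,\pi_k,I_{k+1},R_k$, and call the result $w_I\in Y_h$. It vanishes on the elements that do not meet $O_{\rho'}$. On the union of the elements that do not meet $O_R$, the components of $\tilde w-w_I$ are $\mathcal O(h^{k+1})$ in $L^2$, $L^2$, $H^1$, and $H(\dv)$, respectively.

For small $h$, the elements with $\chi_T\ne1$ do not meet $O_R$, and $f=0$ on those with $\chi_T\ne0$. Since $b(w_I,\rr)=0$, we obtain
\begin{equation}\label{eq:smooth}
\Big|\sum_T\chi_Tb_T(w_I,\rr)\Big|=\Big|\sum_T(1-\chi_T)b_T(w_I,\rr)\Big|\lesssim|(f,\rr_o)|+h^{k+1}E\lesssim Z+h^{k+1}E .
\end{equation}
The last step uses $f=\pi_kf+(f-\pi_kf)$.

\emph{Step 3.} (iteration). Let $d:=\lambda_h-w_I=(\lambda_h-\Lambda)+(\Lambda-w_I)\in Y_h$. For small $h$, the set $A_h$ associated with $\chi$ lies in $O_{\rho_3}\setminus O_R$, where $\Lambda$ is represented by $\tilde w$. Hence the traces of $d$ have representatives $e_d$, $\bt_d$ with
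\[
\|e_d\|_{H^1(A_h)}+\|\bt_d\|_{H(\dv,A_h)}\lesssim E+h^{k+1}.
\]
Lemma~\ref{lem:cut} and \eqref{eq:neg}, applied to $\Phi=e_d\otimes\nabla\chi$, give
\[
\Big|\sum_T\chi_Tb_T(d,\rr)\Big|\lesssim(E+h^{k+1})(hE+Z).
\]
Add \eqref{eq:smooth}, and use \eqref{eq:local} and $h^{k+1}E\le h^{2k+1}+hE^2$. This yields
\[
\|\pp_h\|_{V,O_\rho}^2\le\kappa\sum_T\chi_Tb_T(\lambda_h,\rr)\lesssim Z+h^{2k+1}+h\|\pp_h\|_{V,O_{\rho'}}^2 .
\]
Apply this estimate $2k+1$ times, with equidistant radii from $R$ to $2R$, and bound the last term by \eqref{eq:stab}.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

Let $N:=m+4$, and let $s$ be the integer of Proposition~\ref{prop:sources}. Consider an admissible sequence of degree $k$ and rank $m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We proceed in five steps.

\emph{Step 1.} (a nonzero source functional). For $q\in H^1(\Omega)$ let
\[
\ell_h(q):=b(\lambda_h(q),\zz(1)).
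\]
By \eqref{eq:stab}, these functionals are bounded in $H^1(\Omega)'$. We pass to a subsequence along which $\ell_h\rightharpoonup\ell$. From \eqref{eq:aux} and $(\Tr\mathbf p_h(1),1)=2|\Omega|$ we obtain
\[
\ell_h(1)=a_0(\pp_h(1),\pp_h(1))\ge\kappa^{-1}\|\mathbf p_h(1)\|^2\ge2|\Omega|/\kappa .
\]
Thus $\ell\ne0$. By restriction of test functions, $\ell$ defines a nonzero element of $H^{-1}(\R^2)$ with support in $\overline\Omega$. This support has no isolated points, since no nonzero distribution supported at a point belongs to $H^{-1}(\R^2)$.

\emph{Step 2.} (choice of the data). Pick a point $x_*$ of the support that is not a vertex, and let $W$ and $x_0$ be as in Proposition~\ref{prop:sources}. Choose $N$ distinct points of the support in $W$. Around them take discs $D_i\subset W$ with disjoint closures, so small that $G_0=\Omega\setminus\bigcup_i\overline{D_i}$ is a connected Lipschitz domain. Fix $g_i\in C_c^\infty(\frac12D_i)$ with $\ell(g_i)=1$. Fix also smooth functions $\chi_j$ that equal one on $D_j$ and zero on the other discs.

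For small $r>0$, a partition of unity splits $g_i$ into $\mathcal O(r^{-2})$ pieces. Their supports have diameter less than $r$ and their $H^1$-norms are $\mathcal O(1)$. On one of the pieces, $|\ell|\gtrsim r^2$. Normalizing this piece gives $q_i\in C_c^\infty(\frac12D_i)$ and $x_i\in\overline\Omega\cap\frac12D_i$ with
\[
\ell(q_i)=1,\qquad\operatorname{supp}q_i\subset D(x_i,r),\qquad\|q_i\|_{H^1(\Omega)}\lesssim r^{-2}.
\]
By \eqref{eq:stab} there is $C_0\geq1$, independent of $r$ and $h$, such that
\begin{equation}\label{eq:C0}
\sum_i\|\lambda_h(q_i)\|_Y\le C_0r^{-2},\qquad\sqrt N\max_j\|\nabla\chi_j\|\le C_0 .
\end{equation}
We now fix $r$ so small that Proposition~\ref{prop:sources} applies. Place $x_0$ at the origin, and choose $R$ such that $\Omega\cap O_{3R}=K_{3R}$ and $O_{3R}\cap W=\emptyset$. Fix $\phi$ as in Proposition~\ref{prop:energy}.

For each $h$, choose a unit vector $c_h\in\R^N$ such that $q_h:=\sum_ic_{h,i}q_i$ satisfies
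\begin{equation}\label{eq:constraints}
(q_h,1)=0,\qquad\delta_h(q_h)=0,\qquad(\Tr\mathbf p_h(q_h),\phi)=0,\qquad\pp_h(q_h)\in V^0 .
\end{equation}
This is possible because \eqref{eq:constraints} consists of at most $m+3$ linear conditions. The first and the last condition, together with \eqref{eq:z}, imply $\pp_h(q_h)=\tilde\pp_h(q_h)$. We claim that
\begin{equation}\label{eq:claim}
h^{-s}\|\pp_h(q_h)\|_{V,O_R}\to\infty .
\end{equation}

\emph{Step 3.} (the limit flow). Suppose that \eqref{eq:claim} fails. Along a further subsequence we then have $\|\pp_h(q_h)\|_{V,O_R}\lesssim h^s$ and $c_h\to c$, and the fields $(\zeta_h,\boldsymbol\mu_h)$ of $\lambda_h(q_h)$ converge weakly in $L^2(\Omega)$ to some $(\zeta,\boldsymbol\mu)$. Let $O:=\R^2\setminus\bigcup_i\overline{D(x_i,r)}$. Lemma~\ref{lem:loc} gives $\|\pp_h(q_h)\|_{V,O}\to0$. By Lemma~\ref{lem:lift}, $(\zeta,\boldsymbol\mu)$ is a weak limit of flows in $O$, and hence a flow in $O$.

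We compute its fluxes. Let $\iota_{ij}\in\{0,1\}$ be the value of $\chi_j$ on $D_i$. Then $\zz(\chi_j-\iota_{ij})$ vanishes on $D_i$, so \eqref{eq:local} and Lemma~\ref{lem:loc} give
\[
|b(\lambda_h(q_i),\zz(\chi_j))-\iota_{ij}\ell_h(q_i)|\lesssim\|\pp_h(q_i)\|_{V,\R^2\setminus D_i}\to0 .
\]
Using $\ell_h(q_i)\to1$, $\delta_h(q_h)=0$, and \eqref{eq:z}, we conclude that
\[
(\zeta,\nabla\chi_j)=\lim_{h\to0}b(\lambda_h(q_h),\zz(\chi_j))=c_j,\qquad j=1,\dots,N.
\]
Some $|c_j|$ is at least $N^{-1/2}$, and $\nabla\chi_j$ vanishes in $\Omega\setminus G_0$. In view of \eqref{eq:C0}, the velocity $\zeta$ satisfies \eqref{eq:size}. Proposition~\ref{prop:sources} yields a noncritical $t\le s-1$ with $P_t\zeta\ne0$.

\emph{Step 4.} (the corner element). Apply Lemma~\ref{lem:lift} in $O_R$. It gives flows $(e_h,\bs_h)$ in $O_R$ with
\[
\|e_h-\zeta_h\|_{K_R}+\|\bs_h-\boldsymbol\mu_h\|_{K_R}\lesssim h^s\le h^{1+t}.
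\]
These flows converge weakly to $(\zeta,\boldsymbol\mu)$. On an element at the origin, $\zeta_h$ is a polynomial of degree at most $k$. This contradicts Lemma~\ref{lem:poly} and proves \eqref{eq:claim}.

\emph{Step 5.} (conclusion). Define continuous seminorms on $C^\infty(\overline\Omega)$ by
\[
\mathcal M_h^1(q):=h^{-s}\|\bar\pp(q)-\tilde\pp_h(q)\|_V,\qquad\mathcal M_h^2(q):=h^{-2s}\|\pi_k\tilde\pp_{o,h}(q)\| .
\]
Since $\bar\pp(q_h)=\zz(q_h)$ vanishes on $K_{3R}$, \eqref{eq:claim} gives $\mathcal M_h^1(q_h)\to\infty$. If $k\ge s$, then $h^{2k+1}=o(h^{2s})$, and Proposition~\ref{prop:energy} gives $\mathcal M_h^2(q_h)\to\infty$. Let $\mathcal M_h$ denote either seminorm, the second one only if $k\ge s$. By the triangle inequality,
\begin{equation}\label{eq:max}
\max_{1\le i\le N}\mathcal M_h(q_i)\to\infty
\end{equation}
along the subsequence from Step 1. The functions $q_i$ do not depend on $h$.

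Hence $\{q:\sup_h\mathcal M_h(q)<\infty\}$ is a proper subspace of the Fr\'echet space $C^\infty(\overline\Omega)$. It is the union of the closed sets $\{q:\sup_h\mathcal M_h(q)\le j\}$, $j\in\mathbb N$, which have empty interior. By Baire's theorem its complement is a dense $G_\delta$ set, and so is the intersection of the complements for the two seminorms. Lemma~\ref{lem:red} now gives \eqref{eq:mainp} and \eqref{eq:mainu}.

Finally, the argument applies to every subsequence of the given sequence. After normalizing the $q_i$ in $C^n$, \eqref{eq:max} shows that every subsequence has a further subsequence along which $\sup_{\|q\|_{C^n}\le1}\mathcal M_h(q)\to\infty$. The supremum therefore tends to infinity along the whole sequence. Lemma~\ref{lem:red} yields the last assertion.
\end{proof}

\end{document}
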